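# HOW MANY LABELS A SPURIOUS STATE CAN CARRY: THE CAPACITY OF THE HOPFIELD-RBM CODE AT HIGH LOAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The spurious states of the Hopfield model have recently been read as a multi-label code: the dual restricted Boltzmann machine (RBM) names the $L$ archetypes, out of $K$, whose majority is clamped on its $N$ visible neurons. We ask how small $N$ can be if every mixture must be labelled correctly. For independent Rademacher or Gaussian archetypes, with $L\to\infty$, $\ln L\ll\ln K$ and $\ln\ln K\ll L$, we prove a sharp threshold at $N=2\pi L^2\ln K$. Above it the Hebbian weights succeed without training. Below it no weights succeed, and neither does any prescribed class of nonlinear read-outs of VC dimension $K^{o(1)}$. Designing the archetypes gains little: for arbitrary binary archetypes and $K\ge L^6$, every RBM needs $N\ge cL^2\ln K/\ln^5N$, with no assumption on its margin or on the size of its weights. This is false for unquantised $\tanh$ neurons with real archetypes, of which $2L+1$ suffice. Finally, at high load and on the worst label tuple, the known finite-size error of the code is optimal up to the square root of a logarithm.

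## 1 INTRODUCTION

The first question asked of the Hopfield model (Hopfield, 1982) was how many patterns it can hold. Its spurious states, the site-by-site majorities of $L$ stored patterns (Amit et al., 1985), were left out of that count. Anonymous (2026), called the *source paper* below, gives them a use: the hidden layer of the dual RBM returns the constituents of a mixture as a set of labels. That paper proves that the class averages are asymptotically a fixed point in mean of supervised contrastive divergence, and proposes them as an optimal warm start.

This raises a new capacity question. How many neurons are needed before *all* mixtures of order $L$ receive their labels, and could training, a deeper read-out or better archetypes lower that number?

Earlier work approaches the question from three sides. For one mixture fixed in advance, $O(L\ln K)$ neurons and a matched filter suffice (Clarkson et al., 2023; Mazumdar & Sangwan, 2025), and Li et al. (2026) find sharp constants for random unquantised superpositions. For all mixtures at once, Garg et al. (2026) prove that linear probes need $\Omega(L^2\ln(K/L)/\ln L)$ dimensions. Their argument needs the superposition itself to be linear, which a majority is not. In one-bit compressed sensing, the quadratic lower bounds of Acharya et al. (2017) need real-valued signals or non-negative measurements, while binary signals can be identified from about $L^{3/2}$ signs. None of these results determines what the hidden layer can read from a spurious state.

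We make three contributions.

**(i)** For random archetypes, large $L$ and $K$ at least a large power of $L$, we locate the threshold with its constant. The Hebbian weights attain it, and no class of read-outs whose VC dimension is a small power of $K$ does better (Theorem 1).

**(ii)** For $K\ge L^6$ we prove that no binary archetypes and no RBM weights improve it by more than a power of $\ln N$ (Theorem 2). An example shows that this cannot hold for every site-wise nonlinearity (Proposition 1).

**(iii)** For $CLN^2\le K\le2^N$ we bound from below the finite-size error of the label code, for all binary archetypes and all weights (Theorem 3).

The proofs are in the appendices.

## 2 THE TASK, THE READ-OUT AND THE THRESHOLD

Let $L\ge3$ be odd and let $\xi^1,\dots,\xi^K\in\mathbb R^N$ be the archetypes. For a set $A$ of $L$ labels, the *spurious state* is

$$s(A):=\operatorname{sign}\Big(\sum_{\mu\in A}\xi^\mu\Big)\in\{-1,1\}^N .$$

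We keep the name at every load and make no claim about metastability. Rademacher archetypes give the combinatorial branch of the source paper, where a constituent has mean overlap $c_L=\binom{L-1}{(L-1)/2}2^{-(L-1)}\sim\sqrt{2/(\pi L)}$ with the mixture. Standard Gaussian archetypes give its physical branch, since they are the random projections of orthonormal sources.

A *read-out* is a family of functions $Z_\mu:\{-1,1\}^N\to\mathbb R$, one per label. An *RBM read-out* has the form

$$Z_\mu(\sigma)=b_\mu+\frac1N\sum_{i=1}^Nw_i^\mu\sigma_i ,$$

with arbitrary real weights and biases. The *Hebbian* read-out has $w^\mu=\xi^\mu$ and $b_\mu=0$.

**Definition 1.** A read-out *labels order $L$* if $Z_\mu(s(A))>Z_\nu(s(A))$ whenever $|A|=L$, $\mu\in A$ and $\nu\notin A$.

This is necessary for the top-$L$ rule, the largest-gap rule or any threshold rule to return every $A$. Thresholds that depend on the unit are absorbed into the biases.

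A read-out has *comparisons in* a class $\mathcal H$ if every set $\{\sigma:Z_\mu(\sigma)>Z_\nu(\sigma)\}$ belongs to $\mathcal H$. The class is fixed in advance, but the read-out may depend on all the archetypes. For the RBM, $\mathcal H$ consists of half-spaces and has VC dimension at most $N+1$. For a fixed ReLU architecture of any depth, the VC dimension is polynomial in the number of parameters feeding one output (Goldberg & Jerrum, 1995).

**Theorem 1 (Sharp threshold).** *Let the entries of the archetypes be i.i.d. Rademacher or i.i.d. standard Gaussian. Fix $\varepsilon\in(0,1)$ and set $\kappa:=\varepsilon^2/100$. Let $L\to\infty$ with $K\ge L^{3/\kappa}$ and $\ln\ln K=o(L)$, and put*

$$N_\star:=2\pi L^2\ln K .$$

*(a) If $N\ge(1+\varepsilon)N_\star$, then with probability tending to one the Hebbian read-out labels order $L$.*

*(b) If $N\le(1-\varepsilon)N_\star$ and $\mathcal H$ has VC dimension at most $K^\kappa$, then with probability tending to one no read-out with comparisons in $\mathcal H$ labels order $L$. This includes every RBM read-out.*

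Below the threshold, the mixtures containing a label $\mu$ and those containing a label $\nu$ are numerous enough to imitate large samples from one and the same distribution. A read-out of small complexity cannot tell two such samples apart.

*Remark 1 (what training can gain).* The proof of (a) also covers the weights of the source paper, on clean queries. Class averages of Rademacher archetypes, at fixed dataset quality and entropy $\rho$, succeed once $N\ge(1+\varepsilon)(1+\rho)N_\star$. By (b), no training procedure can therefore save more than a factor $1+\rho+o(1)$ in neurons when $\ln L\ll\ln K$. In the Gaussian branch the one-bit weights $\operatorname{sign}\xi^\mu$ succeed once $N\ge(1+\varepsilon)\frac\pi2N_\star$.

*Remark 2 (the information is there).* The correlation between $s_i(A)$ and $s_i(A')$ increases with $|A\cap A'|$. Distinct sets therefore disagree at each site with probability at least $c_L/2$ in the Rademacher case and $\pi^{-1}\arccos(1-1/L)$ in the Gaussian case. The usual union bound makes all the states distinct from $N=O(L^{3/2}\ln K)$ onwards. Between that size and $N_\star$, every spurious state determines its labels, yet no small read-out returns them all.

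## 3 ARCHETYPES CHOSEN BY DESIGN

Theorem 1 leaves the choice of archetypes open. They could be algebraic, biased or nearly identical, and a read-out could use very large weights to cancel the cross-talk. The next result covers all of these possibilities. Here and below, $c$ and $C$ are positive absolute constants.

**Theorem 2 (Arbitrary archetypes).** *Let $L\ge3$ be odd, let $K\ge L^6$, and let $\xi^1,\dots,\xi^K\in\{-1,1\}^N$ be arbitrary. If some RBM read-out labels order $L$, then*

$$N\ \ge\ c\,\frac{L^2\ln K}{\ln^5N}.$$

*Conversely, suitable binary archetypes and weights exist whenever $N>16L(L+1)\ln K$.*

The proof compares two exponential rates. In any large family, some archetypes can be imitated to a fraction $\delta\approx N^{-1/2}$ by convex combinations of the others. Applying the imitation in each of the $L$ places of a mixture forces the difference of two read-outs to shrink like $(1-\delta)^L$. A majority is tied when only *half* of its votes have a given sign, so the sensitivity of a visible neuron shrinks no faster than $(1-\delta)^{L/2}$. Cancellations between neurons can hide only a quasi-polynomial factor, so $\delta L$ must be polylogarithmic.

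One might expect any site-wise nonlinearity to obey the bound for linear superpositions. The mean activity of the visible layer at finite temperature already violates it.

**Proposition 1 (Unquantised neurons).** *For all $K>L$ there are archetypes in $\mathbb R^{2L+1}$ and affine functions $Z_\mu$ such that, with $\sigma(A):=\tanh(\sum_{\lambda\in A}\xi^\lambda)$ and $|A|=L$, the value $Z_\mu(\sigma(A))$ is positive for $\mu\in A$ and negative otherwise.*

The example is the classical polynomial construction of low sign-rank (Alon et al., 1985; see also Li et al., 2026), realised by a single site-wise nonlinearity. It uses very large weights. Theorem 2 says that on binary spurious states even such weights gain at most a polylogarithmic factor.

## 4 WHAT REMAINS OF THE FINITE-SIZE CHANNEL

The source paper asks more than a correct ranking: active units should read $c_L$ and silent ones zero. The error of this code is

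$$\Gamma:=\max_{|A|=L}\ \max_\mu\ \big|Z_\mu(s(A))-c_L\mathbf 1\{\mu\in A\}\big| .$$

Take zero temperature, zero biases and a clean cue that the machine reconstructs. Then $\Gamma$ is the largest entry of the contrastive divergence update on the worst tuple, with the prefactor of the update removed. The proof of the source paper's Theorem 1 bounds it by $O(\sqrt{L\ln K/N})$ for Rademacher archetypes and Hebbian weights when $N\le K$.

**Theorem 3 (Finite-size error).** *Let $L$ be odd, $3\le L\le N$ and $CLN^2\le K\le2^N$. For all binary archetypes and every RBM read-out,*

$$\Gamma\ \ge\ c\,\min\Big\{c_L,\ \sqrt{\frac{L\ln K}{N\ln(2N/\ln K)}}\Big\}.$$

The first term is the order of the error of the zero read-out. Whenever the code is informative, then, the finite-size channel cannot be improved by more than $\sqrt{\ln(2N/\ln K)}$ in this range. The statement concerns the worst tuple and does not bound the drift after averaging over tuples.

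## 5 CONCLUSION

At high load, the multi-label code of the Hopfield-RBM duality needs a number of neurons quadratic in the order of the mixture. On random archetypes the untrained Hebbian machine is optimal to leading order, and on designed binary archetypes it can be beaten by at most a polylogarithmic factor.

Three questions remain. Our lower bounds do not reach the low-load regime $K\le N$ of the source paper's experiments. The power of $\ln N$ in Theorem 2 may be an artefact of the proof. Finally, we do not treat one-bit codes of arbitrary real archetypes, which lie between Theorem 2 and Proposition 1.

## A RANDOM ARCHETYPES: PROOF OF THEOREM 1

### A.1 Above the threshold

Fix $A$, $\mu\in A$ and $\nu\notin A$. The variables $X_i:=(w_i^\mu-w_i^\nu)s_i(A)$ are i.i.d. and uniformly sub-Gaussian. Write $a:=\mathbb EX_i$ and $2v:=\mathbb EX_i^2$. For the Hebbian weights $v=1$ and, by symmetry,

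$$a=L^{-1}\,\mathbb E\Big|\sum_{\lambda\in A}\xi_i^\lambda\Big|\sim\sqrt{2/(\pi L)}.$$

As $t\to0$ we have $\mathbb Ee^{-tX_i}\le1-ta+vt^2+O(t^3)$. Taking $t=a/(2v)$ gives

$$\mathbb P\Big(\sum_iX_i\le0\Big)\le\exp\Big(-(1+o(1))\frac{Na^2}{4v}\Big).$$

There are at most $K^{L+1}$ triples $(A,\mu,\nu)$, so $N\ge(1+\varepsilon)\,4vL\ln K/a^2$ suffices. This proves (a).

For Remark 1, class averages have the same $a$ and $v=1+\rho$. One-bit weights in the Gaussian branch have $v=1$ and $a=\frac2\pi\arcsin L^{-1/2}$.

For Rademacher archetypes and any odd $L$, Hoeffding's inequality bounds the same probability by $e^{-Nc_L^2/8}$. Since $c_L^2\ge1/(2L)$, the union bound gives the converse part of Theorem 2.

### A.2 Below the threshold

Put $\ell:=L-1$ and $\varphi(x):=\mathbb E\operatorname{sign}(x+Y)$, where $Y$ is a sum of $\ell$ independent entries. In both models $\varphi$ is odd and $\sqrt{2/(\pi\ell)}$-Lipschitz on the support of an entry. In the Rademacher model this is the inequality $c_L\le\sqrt{2/(\pi\ell)}$. Set

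$$u_i^1:=\varphi(\xi_i^1),\qquad u_i^2:=\varphi(\xi_i^2),\qquad y_i:=\tfrac12(u_i^1+u_i^2).$$

With probability tending to one, $\sum_i(\xi_i^1-\xi_i^2)^2\le(2+o(1))(1-\varepsilon)N_\star$, and all entries of $\xi^1,\xi^2$ are at most $2\sqrt{\ln N_\star}=o(\sqrt L)$ in modulus. We condition on such $\xi^1,\xi^2$ from now on. Then, for $\mu\in\{1,2\}$,

$$\max_i|u_i^\mu|=o(1),\qquad\sum_i\frac{(y_i-u_i^\mu)^2}{1-(u_i^\mu)^2}\le\big(2(1-\varepsilon)+o(1)\big)\,\ell\ln K.\tag{1}$$

Let $Q$ be the product law on $\{-1,1\}^N$ with means $y_i$.

The next lemma is a soft-covering statement (Wyner, 1975; Cuff, 2013) for codewords that share constituents. The dependence is handled by truncating the second moment, as in Niles-Weed & Zadik (2020).

**Lemma 1 (Covering).** *Let $\mu\in\{1,2\}$ and let $G$ be a set of at least $K^{1-\varepsilon/4}$ labels other than $1$ and $2$. For large $L$, there is a randomised choice of an $\ell$-set $B\subset G$, depending only on $\xi^1,\xi^2$ and the archetypes in $G$, such that the law of $s(B\cup\{\mu\})$ is within $4LK^{-\varepsilon^2/32}$ of $Q$ in total variation.*

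*Proof.* Write $u_i:=u_i^\mu$. For a fixed $B$, the state $s(B\cup\{\mu\})$ has independent coordinates with means $u_i$. The likelihood ratio of $Q$ against this law is

$$\Lambda_B=\prod_i\big(1+h_i(B)\big),\qquad h_i(B):=\frac{(y_i-u_i)\big(s_i(B\cup\{\mu\})-u_i\big)}{1-u_i^2}.$$

For $S\subset B$, let $h_i(S)$ and $\Lambda_S=\prod_i(1+h_i(S))$ be the conditional expectations given the archetypes in $S$. They do not depend on the choice of $B\supset S$.

*Step 1: partial likelihoods.* The variable $h_i(B)$ is a centred symmetric function of $\ell$ i.i.d. entries. Conditioning on $S$ retains a fraction $\binom{|S|}j/\binom\ell j\le|S|/\ell$ of the variance at level $j\ge1$ of its Hoeffding decomposition. Hence

$$\mathbb Eh_i(S)^2\le\frac{|S|}\ell\,\frac{(y_i-u_i)^2}{1-u_i^2}.$$

Also $\mathbb Eh_i(S)=0$, and $|h_i(S)|=o(1)$ uniformly. Put $t:=\varepsilon/4$. Taylor's formula and (1) give

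$$\mathbb E\Lambda_S^{1+t}\le\exp\Big(\big(1+o(1)\big)\frac{t(1+t)}2\sum_i\mathbb Eh_i(S)^2\Big)\le K^{t(1-3\varepsilon/4)|S|},$$

because $(1+t)(1-\varepsilon)<1-3\varepsilon/4$.

*Step 2: truncation.* Let $T_S:=K^{(1-\varepsilon/2)|S|}$, and call $B$ *good* if $\Lambda_S\le T_S$ for all $S\subset B$. This always holds for $S=\emptyset$. With $\eta:=K^{-\varepsilon^2/16}$, Step 1 gives

$$\mathbb E[\Lambda_B;\Lambda_S>T_S]=\mathbb E[\Lambda_S;\Lambda_S>T_S]\le T_S^{-t}\,\mathbb E\Lambda_S^{1+t}\le\eta^{|S|}.$$

Since $L^2\eta\to0$, summing over nonempty $S$ yields $\mathbb E[\Lambda_B;B\text{ not good}]\le(1+\eta)^\ell-1\le2L\eta$.

*Step 3: second moment.* Let $\bar\Lambda$ and $\tilde\Lambda$ be the averages of $\Lambda_B$ and of $\Lambda_B\mathbf 1\{B\text{ good}\}$ over all $\ell$-sets $B\subset G$. Given the archetypes in $S=B\cap B'$, the variables $\Lambda_B$ and $\Lambda_{B'}$ are independent. Therefore

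$$\mathbb E[\Lambda_B\Lambda_{B'};B,B'\text{ good}]\le\mathbb E[\Lambda_S^2;\Lambda_S\le T_S]\le T_S .$$

Two independent uniform $\ell$-sets share $j$ labels with probability at most $\binom\ell j(\ell/|G|)^j$. It follows that

$$\mathbb E\tilde\Lambda^2\le(1+LK^{-\varepsilon/4})^\ell\le1+2L^2\eta .$$

Step 2 gives $\mathbb E\tilde\Lambda\ge1-2L\eta$, so $\mathbb E(\tilde\Lambda-1)^2\le4L^2\eta$. Hence $\mathbb E|\bar\Lambda-1|\le2L\sqrt\eta+2L\eta\le4L\sqrt\eta$.

*Step 4: selection.* Choose $B$ with probability proportional to $\Lambda_B$. For $f$ with values in $[0,1]$, let $\bar f\in[0,1]$ be the resulting average of $f(s(B\cup\{\mu\}))$ at fixed archetypes. The definition of $\Lambda_B$ gives $\mathbb E[\bar\Lambda\bar f]=\mathbb E_Qf$. Thus $|\mathbb E\bar f-\mathbb E_Qf|\le\mathbb E|\bar\Lambda-1|$. □

*Proof of Theorem 1(b).* Put $J:=\lceil K^{2\kappa}\rceil$ and choose $2J$ disjoint groups of at least $K^{1-\varepsilon/4}$ labels from $\{3,\dots,K\}$. Apply Lemma 1 with $\mu=1$ to the first $J$ groups and with $\mu=2$ to the others. The $2J$ selected states are independent. Their joint law is within

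$$8JLK^{-\varepsilon^2/32}=O\big(K^{2\kappa+\kappa/3-3\kappa}\big)=o(1)$$

of $Q^{\otimes2J}$ in total variation.

If a read-out labels order $L$, the set $\{Z_1>Z_2\}$ contains the first $J$ states and none of the last $J$. By Sauer's lemma (Sauer, 1972), a class of VC dimension $d$ produces at most $(2J+1)^d$ membership patterns on $2J$ points. Under $Q^{\otimes2J}$ the points are exchangeable, so this particular pattern is produced with probability at most $(2J+1)^d/\binom{2J}J$. This tends to zero for $d\le K^\kappa$.

RBM read-outs are covered because $N+1\le K^\kappa$ for large $L$. □

## B ARBITRARY ARCHETYPES: PROOFS OF THEOREMS 2 AND 3

### B.1 Auxiliary results

We use two published results.

**Centre points** (Rado, 1946). For any $D$ points of $\mathbb R^N$, counted with multiplicity, there is a point such that every closed half-space containing it contains at least $D/(N+1)$ of them.

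**Perturbed identity matrices** (Alon, 2003, Theorem 9.3). There is an absolute $c_0>0$ with the following property. A real $q\times q$ matrix with unit diagonal and off-diagonal entries of modulus at most $\tau$, where $q^{-1/2}<\tau<1/2$, has rank at least $c_0\ln q/(\tau^2\ln(1/\tau))$.

Let $\operatorname{Maj}:\mathbb R^L\to\mathbb R$ be the multilinear extension of the majority function. For an affine function $F(\sigma)=b+\sum_iw_i\sigma_i$, define

$$\hat F(x^1,\dots,x^L):=b+\sum_iw_i\operatorname{Maj}(x_i^1,\dots,x_i^L).$$

This is symmetric and affine in each argument. It equals $F(s(A))$ when the arguments are the archetypes of $A$.

Given a set $X$ of labels, call a point *deep* if it lies in $\operatorname{conv}\{\xi^\lambda:\lambda\in X\setminus R\}$ for every $R$ with $|R|\le L+1$. The deep points form a compact convex set $\Delta$. Put $D:=(L+2)(N+1)$.

**Lemma 2 (Deep points).** *(a) The convex hull of the archetypes of any $D$ labels of $X$ contains a deep point.*

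*(b) Fix labels $\mu,\nu$. Suppose that some arguments of $\hat F$ are archetypes with distinct labels and that the others are deep points. Then the value is a convex combination of values $F(s(A))$, where $A$ consists of the given labels and of further labels in $X\setminus\{\mu,\nu\}$.*

*Proof.* (a) Take a centre point of the $D$ archetypes. Every closed half-space containing it contains at least $L+2$ of them. It therefore cannot be separated from what remains after $L+1$ deletions.

(b) Expand the deep arguments one at a time, each time avoiding $\mu$, $\nu$ and the at most $L-1$ labels already present. □

The passage to Alon's theorem through Turán's theorem in the next proof follows Garg et al. (2026).

**Lemma 3 (Imitation).** *Let $3\le L\le N$, $CLN^2\le K\le2^N$ and $|X|\ge K/2$. Set $\alpha:=N/\ln K$ and $\delta:=c/\sqrt{\alpha\ln2\alpha}$. For every $z\in\Delta$ there are distinct $\mu,\nu\in X$ and points $m,m^\mu,m^\nu\in\Delta$ such that*

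$$m=(1-\delta)m^\mu+\delta\xi^\mu=(1-\delta)m^\nu+\delta\xi^\nu,\qquad m\in\tfrac13z+\tfrac23\Delta .\tag{2}$$

*Proof.* Put $\tau:=3\delta$, and call $\mu\in X$ *exposed* if $\tau(\xi^\mu-z)\notin\Delta-\Delta$. For such a label, separation gives a linear functional $f_\mu$ with $f_\mu(\xi^\mu-z)=1$ and $|f_\mu(x-z)|<\tau$ for all $x\in\Delta$. The two half-spaces $\pm f_\mu(x-z)\ge\tau$ miss $\Delta$. By Lemma 2(a), each contains fewer than $D$ archetypes of $X$.

Suppose that all labels of $X$ but at most one are exposed. Join two exposed labels $\mu,\lambda$ if $|f_\mu(\xi^\lambda-z)|>\tau$ or $|f_\lambda(\xi^\mu-z)|>\tau$. This graph has average degree at most $4D\le12LN$. By Turán's theorem it has an independent set of size

$$q\ge\frac{K/2-1}{4D+1}\ge\frac K{30LN}.$$

On that set the matrix $\big(f_\mu(\xi^\lambda-z)\big)$ has unit diagonal, off-diagonal entries of modulus at most $\tau$, and rank at most $N$.

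We check the hypotheses of Alon's theorem. Since $K\le2^N$, we have $\ln2\alpha\ge1$ and $\tau\le3c<1/2$. Since $2\alpha\le K$, we have $\tau^{-2}\le N/(3c)^2$. This is less than $CN/30\le q$ once $C$ is large in terms of $c$.

Moreover $LN\le(LN^2)^{2/3}$ gives $q\ge K^{1/3}$ for large $C$, and $\ln(1/\tau)\le(1+\ln\frac1{3c})\ln2\alpha$. Alon's theorem now yields

$$N\ge\frac{c_0N}{27c^2\,(1+\ln\frac1{3c})},$$

which is false for small $c$.

Hence two labels $\mu,\nu$ are not exposed. Write $\tau(\xi^\mu-z)=x-x'$ and $\tau(\xi^\nu-z)=y-y'$ with $x,x',y,y'\in\Delta$, and take $m:=(x+y+z)/3$. Then

$$m-\delta\xi^\mu=\tfrac13\big(x'+y+(1-\tau)z\big)\in(1-\delta)\Delta ,$$

and likewise for $\nu$. □

The last lemma limits the cancellations between neurons. It adapts the partial identification argument of Wigderson & Yehudayoff (2016).

**Lemma 4 (Isolation).** *Let $r_i\in\{-1,1\}^X$ be at most $N$ vectors, non-constant and pairwise distinct up to sign. Let $v_i\in\mathbb R$ and $j\ge1+\lfloor\log_2N\rfloor$. Then there are $j$ pairs of labels $(\lambda_l,\lambda'_l)$, with repetitions allowed, such that*

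$$\Big|\sum_iv_i\prod_{l=1}^j\frac{r_i(\lambda_l)-r_i(\lambda'_l)}2\Big|\ge(2N)^{-j}\max_i|v_i| .$$

*Proof.* Let the first pair be two labels $(\lambda_+,\lambda_-)$ on which a vector with largest $|v_i|$ differs. This removes every vector with $r_i(\lambda_+)=r_i(\lambda_-)$. Replace each remaining $(r_i,v_i)$ by $(-r_i,(-1)^jv_i)$ if necessary, so that $r_i(\lambda_\pm)=\pm1$.

On these vectors the pairs $(\lambda_+,\lambda_-)$, $(\lambda,\lambda_-)$ and $(\lambda_+,\lambda)$ give the factors $1$, $\mathbf 1\{r_i(\lambda)=1\}$ and $\mathbf 1\{r_i(\lambda)=-1\}$. We can therefore obtain $\sum_{i\in T}v_i$ for any set $T$ of remaining indices defined by at most $j-1$ coordinate conditions.

Consider the nonempty sets $T$ defined by $t\ge0$ conditions with $|T|\le N2^{-t}$. Necessarily $t\le j-1$. Choose $(T,t)$ maximising $(2N)^t\max_{i\in T}|v_i|$, with the inner maximum attained at $i^\star$. Comparison with $t=0$ gives $|v_{i^\star}|\ge(2N)^{-t}\max_i|v_i|$.

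For any other $i\in T$, split $T$ along a coordinate where $r_i$ and $r_{i^\star}$ differ. A part of size at most $|T|/2$ is admissible with $t+1$ conditions. By maximality, all its coefficients have modulus at most $|v_{i^\star}|/(2N)$. Unless every $v_i$ vanishes, that part excludes $i^\star$ and so contains $i$. Hence $|\sum_{i\in T}v_i|\ge|v_{i^\star}|/2$, which proves the claim. □

### B.2 Proof of Theorem 3

Apply Lemma 3 with $X=\{1,\dots,K\}$, and take $F=Z_\mu$. For $0\le j\le L$, let $G_j$ be the value of $\hat F$ at $j$ copies of $m$ and $L-j$ copies of $m^\mu$. By Lemma 2(b), $|G_j|\le\Gamma$.

By (2), $G_{j+1}=(1-\delta)G_j+\delta G_j'$, where $G'_j$ has one copy of $m^\mu$ replaced by $\xi^\mu$. Lemma 2(b) gives $G_j'\ge c_L-\Gamma$. Summing the increments,

$$2\Gamma\ge G_L-G_0\ge L\delta\,(c_L-2\Gamma).$$

Thus $\Gamma\ge\frac14c_L\min\{1,L\delta\}$. The theorem follows from $c_L\ge(2L)^{-1/2}$ and the value of $\delta$. □

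### B.3 Proof of Theorem 2

The converse part was proved in Appendix A.1. Suppose that an RBM read-out labels order $L$. The spurious states are then distinct, so $2^N\ge\binom KL$. In particular $L\le N$ and $K\le2^N$. Put

$$n:=(L-1)/2,\qquad k:=\lfloor\log_2N\rfloor+2 .$$

Two cases are immediate. If $k>n$, then $L=O(\ln N)$ and the claim follows from $N\ge\ln K$. If $K<C'LN^2$ for a large absolute $C'$, then $K\ge L^6$ gives $N>K^{5/12}/\sqrt{C'}\ge L^2K^{1/12}/\sqrt{C'}$, which again implies the claim.

We therefore assume $k\le n$ and $K\ge C'LN^2$. With $\delta$ as in Lemma 3, it is enough to prove

$$\delta L=O(\ln^2N),\tag{3}$$

because $\delta^2\ge c^2\ln K/(N\ln2N)$.

*Step 1: preparing the archetypes.* Whenever deleting at most $2D$ labels lowers the affine dimension of the remaining archetypes, delete them. This happens at most $N$ times. It leaves a set $Y$ whose affine hull, of some dimension $d\le N$, survives any $2D$ deletions.

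Choose disjoint sets $P_1,\dots,P_k\subset Y$ in turn, each being the vertex set of a $d$-simplex of largest volume among the labels not yet chosen. They contain at most $k(N+1)\le D$ labels in total. Let $X:=Y\setminus\bigcup_lP_l$, so that $|X|\ge K/2$. This set has two properties.

- By Cramer's rule and maximality, the barycentric coordinates of an archetype of $X$ with respect to $P_l$ lie in $[-1,1]$. So every point in the convex hull of the archetypes of $X$ is an affine combination of those of $P_l$, with total absolute coefficient at most $N+1$.
- The archetypes of $X$ have the same affine hull as those of $Y$, even after $D$ further deletions.

Call a site $i$ *free* if $\xi_i^\lambda$ is not constant over $\lambda\in Y$. At a free site each sign is taken by more than $D$ labels of $X$. By Lemma 2(a), $\Delta$ contains a point with $x_i=1$ and a point with $x_i=-1$, hence one with $x_i=0$. Averaging over the free sites gives $z\in\Delta$ with $|z_i|\le1-1/N$ at all of them. Lemma 3 then provides $\mu,\nu,m,m^\mu,m^\nu$ satisfying (2), with

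$$1-m_i^2\ge\frac1{3N}\quad\text{at every free site.}\tag{4}$$

Write $F:=Z_\mu-Z_\nu=b+\sum_iw_i\sigma_i$. We evaluate $\hat F$ only on the affine hull of the archetypes of $Y$. There the sites that are not free contribute constants. Sites whose rows $(\xi_i^\lambda)_{\lambda\in Y}$ agree up to sign can be merged, because $\operatorname{Maj}$ is odd.

After these reductions at most $N$ sites remain. Their rows are non-constant and pairwise distinct up to sign, on $Y$ and hence on $X$. Define

$$\psi(x):=(1-x^2)^n,\qquad W:=\max_i|w_i|\,\psi(m_i).$$

We have $W>0$, because $F$ takes both signs on mixtures of labels of $Y$.

*Step 2: the read-out shrinks at rate $L$.* Fix one label $p_l\in P_l$ for each $l$, and set

$$G(x):=\hat F(\xi^{p_1},\dots,\xi^{p_k},x,\dots,x).$$

Starting from $G(m^\mu)$, replace the $L-k$ copies of $m^\mu$ by $m$, one at a time. By (2), each replacement multiplies the value by $1-\delta$ and adds $\delta$ times a value with one argument $\xi^\mu$. That value is positive by Lemma 2(b) and Definition 1. For $\nu$ the added value is negative. With $\theta:=(1-\delta)^{L-k}$, we obtain

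$$\theta\,G(m^\mu)\le G(m)\le\theta\,G(m^\nu).\tag{5}$$

*Step 3: a neuron shrinks at rate $L/2$.* Let $g_i(x):=\operatorname{Maj}(\xi_i^{p_1},\dots,\xi_i^{p_k},x,\dots,x)$. Suppose that $k_+$ of the fixed entries are positive and $k_-$ are negative. A partial derivative of $\operatorname{Maj}$ is the probability that the other $2n$ votes are tied. So, for $|x|\le1$,

$$0\le g_i'(x)=(L-k)\binom{2n-k}{n-k_+}\Big(\frac{1+x}2\Big)^{n-k_+}\Big(\frac{1-x}2\Big)^{n-k_-}\le L2^k(1-x^2)^{n-k}.$$

If $x$ lies between $m_i^\mu$ and $m_i$, then $m_i=(1-t)x+t\xi_i^\mu$ for some $t\in[0,\delta]$. The function $1-x^2$ is concave and vanishes at $\xi_i^\mu$, so $1-m_i^2\ge(1-\delta)(1-x^2)$. Together with (4), this gives

$$|G(m^\mu)-G(m)|\le\Omega:=2LN(6N)^k(1-\delta)^{k-n}\,W,$$

and the same bound holds for $\nu$.

Inserting these bounds into (5) yields $(1-\theta)|G(m)|\le\theta\Omega$. If $\theta>1/2$, then $\delta L\le2\ln2$ and (3) holds. Otherwise, since $L-n\ge L/2$,

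$$|G(m)|\le2\theta\Omega\le4LN(6N)^ke^{-\delta L/2}\,W .$$

This holds for every choice of $p_1,\dots,p_k$. By the first property in Step 1, all points $x^1,\dots,x^k$ in the convex hull of the archetypes of $X$ therefore satisfy

$$|\hat F(x^1,\dots,x^k,m,\dots,m)|\le H:=4LN\big(6N(N+1)\big)^ke^{-\delta L/2}\,W.\tag{6}$$

*Step 4: cancellations cannot close the gap.* Let $j\in\{k-1,k\}$. In (6), take half-differences between two archetypes of $X$ in each of the first $j$ arguments, and put $m$ in all the others.

The polynomial $\operatorname{Maj}(x,\dots,x)$ has derivative $Lc_L\psi(x)$. By symmetry and multilinearity, we obtain for any $j$ pairs of labels of $X$

$$\Big|\sum_iv_i\prod_{l=1}^j\frac{\xi_i^{\lambda_l}-\xi_i^{\lambda_l'}}2\Big|\le H,\qquad v_i:=\frac{Lc_L\,w_i\,\psi^{(j-1)}(m_i)}{L(L-1)\cdots(L-j+1)}.\tag{7}$$

It remains to choose $j$ so that some $v_i$ is not small. Differentiating $(1-x^2)\psi'+2nx\psi=0$ a total of $l$ times gives

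$$(1-x^2)\psi^{(l+1)}+2(n-l)x\,\psi^{(l)}+l(2n-l+1)\psi^{(l-1)}=0 .$$

For $1\le l\le n$, the last coefficient is at least $1+2(n-l)$. Hence $|\psi^{(l-1)}|\le\max\{|\psi^{(l)}|,|\psi^{(l+1)}|\}$ on $[-1,1]$. Iterating,

$$\psi\le\max\{|\psi^{(k-2)}|,|\psi^{(k-1)}|\}.$$

Apply this at the site attaining $W$. Since $Lc_L\ge1$, one of the two values of $j$ has $\max_i|v_i|\ge L^{-k}W$. Lemma 4 and (7) then give $(2NL)^{-k}W\le H$. Cancelling $W$ and using $L\le N$,

$$e^{\delta L/2}\le4N^2(24N^4)^k .$$

Since $k=O(\ln N)$, this is (3). □

## C UNQUANTISED NEURONS: PROOF OF PROPOSITION 1

For $i=1,\dots,2L+1$ and $\lambda=1,\dots,K$, set $\xi_i^\lambda:=R-\ln(\lambda+i)$, where $R$ is a large real number. Let $p_A(t):=\prod_{\lambda\in A}(t-\lambda)^2$. Since $(1-\tanh h)/2=e^{-2h}/(1+e^{-2h})$,

$$\tfrac12e^{2LR}\big(1-\sigma_i(A)\big)\longrightarrow p_A(-i)\qquad\text{as }R\to\infty .$$

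The polynomial $p_A$ has degree $2L$. Lagrange interpolation therefore gives coefficients $q_i^\mu$, independent of $A$, with $p_A(\mu)=\sum_iq_i^\mu\,p_A(-i)$. Define

$$Z_\mu(\sigma):=\tfrac12-\tfrac12e^{2LR}\sum_iq_i^\mu(1-\sigma_i).$$

Then $Z_\mu(\sigma(A))\to\frac12-p_A(\mu)$. This limit equals $\frac12$ for $\mu\in A$ and is at most $-\frac12$ otherwise. There are finitely many pairs $(A,\mu)$, so one large $R$ serves for all of them. □
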